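# Matching Bounds on the Rank Deficiency of Randomly Interleaved Serial Concatenations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The serial concatenation of two arbitrary linear codes through a uniformly random interleaver of length $h$ is studied under maximum likelihood (ML) erasure decoding. Raptor codes are a special case. Lower and upper bounds on the expected rank deficiency of the decoding system are derived from the erasure profiles of the two components. They differ by $O(h^{5/6})$ over every field, with no assumption on either code. A block error result follows for a fixed field and outer codes of dimension $k$ that achieve the erasure capacity and contain the all-one word. For fixed $\varepsilon>0$, their failure probability vanishes with every inner code whose received columns have rank at least $k+\varepsilon h$ and do not annihilate that word. For long Raptor codes over $\mathbb F_{256}$ with the R10 degree distribution and outer rate $0.9$, an overhead of $0.1\%$ is achievable, while the weight enumerator bound exceeds one for every outer code up to an overhead of $78\%$.

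## I. Introduction

A Raptor code [1] is formed by an outer block code followed by an inner Luby Transform (LT) code. ML erasure decoding amounts to solving a linear system, and it fails when the rank deficiency $N$ of this system is positive.

In [2] the failure probability was upper bounded through the weight enumerator of the outer code. The argument parallels the classical analysis of serial concatenations with a uniform interleaver [3]. In [4] it was complemented by lower bounds that require joint enumerators. The bound of [2] equals $(\mathbb E[q^N]-1)/(q-1)$, so it can be dominated by rare systems with large $N$. To find how far it can be improved, one needs the typical value of $N$.

This value is known for several sparse ensembles. In [6] the Maxwell construction was introduced, which expresses it through areas under extrinsic information transfer (EXIT) curves [5]. The construction was proved there for a class of low-density parity-check ensembles. In [8] the conditional entropy of a low-density generator-matrix ensemble on the erasure channel was determined. The closest result to ours is [7], which proves a conjecture of Lelarge on the rank of sparse random matrices with prescribed row and column degrees over any field. Such a matrix describes repetition codes joined to single parity-check codes by a random interleaver. We are not aware of a published formula that allows both components to be arbitrary.

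In this paper $N$ is determined up to $O(h^{5/6})$ for any two linear codes joined by a uniformly random interleaver of length $h$. The codes may be dense or algebraic, and the inner code need not have independent output symbols. The formula of [7] is the case of repetition and parity-check components. We obtain a lower bound on the failure probability, which is matched if $O(h^{5/6})$ dense random symbols are added. For a fixed field we also show, without added symbols, that plain erasures are essentially the worst inner code of a given rank, apart from an unavoidable exception caused by the all-one word. These results concern long codes and do not address constant overheads.

The main proof is a discrete form of the adaptive interpolation method of [9], with the two choices of path used for generalized linear models in [10]. Setting random coordinates to zero to remove short linear relations is an idea used in [7], [8].

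Section II fixes the notation, and Section III contains the matching bounds. Section IV treats outer codes with small erasure error probability. Examples are worked out in Section V and conclusions are drawn in Section VI.

## II. Preliminaries

Let $\mathcal C$ be an $(h,k)$ linear outer code over $\mathbb F_q$. An intermediate word $\mathbf v\in\mathcal C$ is permuted into $\mathbf v^\sigma$, whose entry in position $\sigma(i)$ is $v_i$. The word $\mathbf v^\sigma$ enters a linear inner encoder, whose output is sent over an erasure channel. The receiver obtains $\mathbf v^\sigma\tilde{\mathbf G}$, where the $h\times m$ matrix $\tilde{\mathbf G}$ consists of the non-erased columns of the inner generator matrix. Throughout, $\sigma$ is uniformly random and independent of $\tilde{\mathbf G}$.

Define the *inner kernel* and the *rank deficiency* by

$$\mathcal K=\{\mathbf w\in\mathbb F_q^h:\mathbf w\tilde{\mathbf G}=\mathbf 0\},\qquad N=\dim\{\mathbf v\in\mathcal C:\mathbf v^\sigma\in\mathcal K\}.$$

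We call the words in the last set *solutions*. The ML failure probability is $\mathsf P_{\mathsf F}=\Pr\{N>0\}$. The theorems are stated for a fixed $\mathcal K$, and apply to a random one by conditioning.

In a Raptor code the columns of $\tilde{\mathbf G}$ are independent. Each has a weight drawn from a degree distribution $\Omega(x)=\sum_j\Omega_jx^j$, a uniform support, and uniform nonzero entries. Permuting the rows preserves this law, so the interleaver changes nothing. The bound of [2, Theorem 2] reads

$$\mathsf P_{\mathsf F}\le\mathsf P_{\mathsf U}:=\sum_{l=1}^h\frac{A_l}{q-1}\pi_l^m,\tag{1}$$

where $A_l$ counts the outer codewords of weight $l$, and $\pi_l$ is the probability that one column annihilates a given word of that weight.

For a subspace $\mathcal D\subseteq\mathbb F_q^h$ and a set of positions $\mathcal E$, let $\mathcal D(\mathcal E)$ consist of the words of $\mathcal D$ supported in $\mathcal E$. The *erasure profile* of $\mathcal D$ is given by

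$$f_{\mathcal D}(n/h)=\frac1h\,\mathbb E\dim\mathcal D(\mathcal E),\qquad \mathcal E\text{ uniform of size }n,$$

and is extended to $[0,1]$ by linear interpolation. Its slope is the EXIT function. Between $n/h$ and $(n+1)/h$, the slope is the probability that a random position of a random $(n+1)$-set $\mathcal E$ is not identically zero on $\mathcal D(\mathcal E)$. This probability is nondecreasing in $n$. Hence $f_{\mathcal D}$ is convex with slopes in $[0,1]$. Also, $f_{\mathcal D}(0)=0$ and $f_{\mathcal D}(1)=\dim\mathcal D/h$.

Finally, let

$$\Delta=\max_{0\le x\le1}\ \min_{0\le y\le1}\ \bigl[f_{\mathcal C}(x)+f_{\mathcal K}(y)-xy\bigr].\tag{2}$$

The choices $x=0$ and $y=0$ show that $0\le\Delta\le1$. Geometrically, $\Delta$ is the largest signed area, over intervals $[0,x]$, between the EXIT curve of $\mathcal C$ and the inverse EXIT curve of $\mathcal K$.

## III. Matching Bounds on the Rank Deficiency

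The first theorem shows that (2) gives the rank deficiency of every concatenation. Its proof does not use finiteness of the field.

**Theorem 1.** *For every $\mathcal C$ and every $\mathcal K$,*

$$h\Delta-8h^{5/6}\le\mathbb E N\le h\Delta+8h^{5/6}.$$

*For $u\ge0$, each of the events $N\ge\mathbb EN+u$ and $N\le\mathbb EN-u$ has probability at most $e^{-u^2/(2h)}$.*

*Proof.* The solutions correspond to the pairs $(\mathbf v,\mathbf w)\in\mathcal C\times\mathcal K$ with $v_i=w_{\sigma(i)}$ for all $i$. A transposition in $\sigma$ replaces two of these equations, so it changes $N$ by at most $2$. The tail bounds follow from Lemma 1 in the Appendix.

The bounds on the mean are trivial if $h\le8^6$, so assume $h>8^6$. We remove the equations one at a time until the two codes are decoupled.

*Interpolating systems.* Shuffle the coordinates of $\mathcal C$ and $\mathcal K$ by independent uniform permutations. For integers $0\le t\le h$ and $0\le x,y\le h-t$, let $W(t,x,y)$ be the space of pairs $(\mathbf v,\mathbf w)$ from the shuffled codes such that

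$$v_i=w_i\ \ (i\le t),\qquad v_i=0\ \ (i>t+x),\qquad w_i=0\ \ (i>t+y).$$

The remaining $x$ coordinates of $\mathbf v$ and $y$ coordinates of $\mathbf w$ are called *free*. With $F(t,x,y)=\mathbb E\dim W(t,x,y)$ we have

$$F(h,0,0)=\mathbb EN,\qquad F(0,x,y)=hf_{\mathcal C}(x/h)+hf_{\mathcal K}(y/h).\tag{3}$$

For $x<h-t$ put

$$s(t,x,y)=F(t,x+1,y)-F(t,x,y).$$

The free coordinates of $\mathbf v$ are exchangeable, so $s(t,x,y)$ is the probability that $v_{t+1}$ is not identically zero on $W(t,x+1,y)$. It therefore lies in $[0,1]$ and is nondecreasing in $x$ and in $y$.

Let $0\le x,y<h-t$, and let $\tau$ be an integer with $1\le\tau\le x+1$. Write

$$s=s(t,x,y),\qquad s^+=s(t,x,y+1),\qquad s^-=s(t,x+1-\tau,y+1).$$

Let $I$ and $J$ be independent Bernoulli variables with means $p$ and $s$, where $p\in[0,1]$ is arbitrary. Lemma 2 in the Appendix gives

$$\bigl|\mathbb EF(t,x+I,y+J)-F(t+1,x,y)-ps\bigr|\le(s^+-s^-)+2(s^+-s)+\frac{\sqrt{2h}}\tau.\tag{4}$$

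*A family of paths.* Set

$$\tau=\lceil h^{2/3}\rceil,\qquad L=\lceil h^{5/6}\rceil,\qquad M=\tau+L,\qquad T=h-M>0.$$

Fix a nondecreasing function $\phi:[0,1]\to[0,1]$, and let $U_t,V_t$, $0\le t<T$, be independent and uniform on $[0,1]$. For each $j\in\{0,\dots,M\}$, start from $X^j_T=Y^j_T=j$. For $t=T-1,\dots,0$ define

$$s_t^j=s(t,X^j_{t+1},Y^j_{t+1}),\qquad p_t^j=\phi(s_t^j),$$

$$X_t^j=X^j_{t+1}+\mathbb 1\{U_t<p_t^j\},\qquad Y_t^j=Y^j_{t+1}+\mathbb 1\{V_t<s_t^j\}.$$

Since $j\le X^j_t,Y^j_t\le h-t$, the paths remain in the domain of $F$. They also remain separated:

$$X_t^{j+1}\ge X_t^j+1,\qquad Y_t^{j+1}\ge Y_t^j+1.\tag{5}$$

Indeed, (5) at time $t+1$ implies $s_t^{j+1}\ge s_t^j$ and $p_t^{j+1}\ge p_t^j$. Thus path $j+1$ makes every increment that path $j$ makes.

For $\tau\le j<M$, apply (4) at $(x,y)=(X^j_{t+1},Y^j_{t+1})$ with $p=p_t^j$. By (5) and monotonicity, $s^+\le s_t^{j+1}$ and $s^-\ge s_t^{j+1-\tau}$. The error is therefore at most

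$$(s_t^{j+1}-s_t^{j+1-\tau})+2(s_t^{j+1}-s_t^j)+\sqrt{2h}/\tau.$$

The sequence $s_t^0,\dots,s_t^M$ is nondecreasing and lies in $[0,1]$. Hence the first two terms sum over $j$ to at most $\tau+2$.

Choose $j$ uniformly from $\{\tau,\dots,M-1\}$, independently of everything else, and drop the superscript. Summing over $t$ gives

$$\Bigl|\mathbb E\Bigl[F(0,X_0,Y_0)-F(T,j,j)-\sum_{t<T}p_ts_t\Bigr]\Bigr|\le h\Bigl(\frac{\tau+2}L+\frac{\sqrt{2h}}\tau\Bigr).\tag{6}$$

*The endpoints.* Both $W(T,j,j)$ and $W(h,0,0)$ lie between $W(T,0,0)$ and $W(T,M,M)$. Each inclusion in

$$W(T,0,0)\subseteq W(h,0,0)\subseteq W(T,M,M)$$

has codimension at most $M$. Thus $|F(T,j,j)-\mathbb EN|\le M$.

Let $\bar p$, $\bar s$ and $\overline{ps}$ be the averages of $p_t$, $s_t$ and $p_ts_t$ over $t<T$. The variable $X_0-j-T\bar p$ is a sum of $T$ martingale differences, each of variance at most $1/4$. Hence

$$\mathbb E|X_0-h\bar p|\le M+\sqrt h/2,$$

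and the same bound holds for $\mathbb E|Y_0-h\bar s|$. Replacing $T\,\overline{ps}$ by $h\,\overline{ps}$ costs at most $M$. Since the profiles are $1$-Lipschitz, (3) and (6) yield

$$\Bigl|\mathbb EN-h\,\mathbb E\bigl[f_{\mathcal C}(\bar p)+f_{\mathcal K}(\bar s)-\overline{ps}\bigr]\Bigr|\le4M+\sqrt h+\frac{h(\tau+2)}L+\frac{h\sqrt{2h}}\tau\le8h^{5/6}.\tag{7}$$

For the last step, the four terms are at most $4.6$, $0.1$, $1.1$ and $1.5$ times $h^{5/6}$ when $h>8^6$.

*Lower bound.* Let $\phi$ be constant and equal to a maximizer $x^*$ in (2). The bracket in (7) becomes

$$f_{\mathcal C}(x^*)+f_{\mathcal K}(\bar s)-x^*\bar s\ge\Delta.$$

*Upper bound.* Let $\phi$ be the right derivative of $f_{\mathcal K}$, with the left derivative used at $1$. Then $y=s_t$ minimizes $f_{\mathcal K}(y)-p_ty$ on $[0,1]$. By convexity of both profiles, the bracket in (7) is at most

$$\frac1T\sum_{t<T}\bigl[f_{\mathcal C}(p_t)+f_{\mathcal K}(s_t)-p_ts_t\bigr]\le\Delta.$$

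Together with (7), these two estimates prove the theorem. ∎

The next theorem restates this result in terms of decoding failure. It shows that the receiver lacks $h\Delta+O(h^{5/6})$ symbols.

**Theorem 2.** *Suppose that the receiver is given $r\ge0$ additional linear combinations of the intermediate symbols, and let $u\ge0$.*

1. *If $r\le h\Delta-8h^{5/6}-u$, then, however the combinations are chosen,*
$$\mathsf P_{\mathsf F}\ge1-e^{-u^2/(2h)}.$$
2. *If $r\ge h\Delta+8h^{5/6}+2u$ and their coefficients are independent and uniform on $\mathbb F_q$, then*
$$\mathsf P_{\mathsf F}\le e^{-u^2/(2h)}+q^{-u}.$$

*Proof.* In the first case, success requires $N\le r\le\mathbb EN-u$. In the second case, $N\le r-u$ except with probability at most $e^{-u^2/(2h)}$. Each of the fewer than $q^N$ nonzero solutions satisfies the added equations with probability $q^{-r}$. ∎

With $r=0$, the first part limits every possible refinement of (1) or of its analogue for other inner codes: if $\Delta$ stays bounded away from zero, then $\mathsf P_{\mathsf F}\to1$. Note also that $\Delta$ depends only on the ranks of sets of coordinates. It is unchanged if the coordinates are rescaled or the field is extended.

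## IV. Case of Outer Codes with Small Erasure Error Probability

Theorem 2 needs added symbols to pass from a small rank deficiency to successful decoding. We now give a condition on the outer code under which none are needed.

Let $\kappa=\dim\mathcal K/h$. Taking $y\in\{0,1\}$ in (2), and using that $f_{\mathcal C}$ has slopes in $[0,1]$, we obtain

$$\Delta\le\max_x\bigl[f_{\mathcal C}(x)-(x-\kappa)_+\bigr]=f_{\mathcal C}(\kappa).\tag{8}$$

The right side is the normalized expected deficiency caused by $\kappa h$ random erasures. The following theorem makes the same comparison for block errors. Let $\mathbf 1$ be the all-one word, let $\mathcal C^+=\mathcal C+\langle\mathbf 1\rangle$, and put

$$\mathsf P_{\mathsf E}(n)=\Pr\{\mathcal C^+(\mathcal E)\ne\{\mathbf 0\}\},\qquad\mathcal E\text{ uniform of size }n.$$

This is the failure probability of $\mathcal C^+$ with $n$ random erasures, and it is nondecreasing in $n$.

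**Theorem 3.** *Fix $q$ and $\varepsilon\in(0,1)$. There are $c>0$ and $h_0$ such that the following holds for $h\ge h_0$. If $\mathbf 1\notin\mathcal C\cap\mathcal K$ and $n$ is an integer with $\dim\mathcal K+\varepsilon h\le n\le h$, then*

$$\mathsf P_{\mathsf F}\le2\,\mathsf P_{\mathsf E}(n)+e^{-ch}.$$

*Proof.* We may assume $\mathsf P_{\mathsf E}(n)\le1/2$. By hypothesis, failure implies a nonconstant solution. Replace both $\mathcal C$ and $\mathcal K$ by their spans with $\mathbf 1$. It suffices to bound the probability of a nonconstant solution for the enlarged spaces. Put

$$d=\dim\mathcal K,\qquad r=\lfloor\varepsilon h/2\rfloor,\qquad\theta=\varepsilon/(4q).$$

Then $d+r\le n$ for large $h$. Fix an information set $\mathcal I$ of $\mathcal K$ and let $\mathcal E=\sigma^{-1}(\mathcal I)$. Call a nonconstant solution *light* if, outside $\mathcal E$, it differs from some constant word in at most $\theta(h-d)$ positions. Otherwise call it *heavy*. All exponential rates below depend only on $q$ and $\varepsilon$.

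*Light solutions.* Let $j(\mathbf v)$ be the weight of $\mathbf v$ outside $\mathcal E$. Subtracting a constant word from a light solution gives a nonzero solution with $j(\mathbf v)\le\theta(h-d)$.

Condition on the restriction of $\sigma^{-1}$ to $\mathcal I$. For a given $\mathbf v$, its entries on $\mathcal E$ determine the only word of $\mathcal K$ that $\mathbf v^\sigma$ can equal. The rest of its support must therefore be mapped onto a prescribed set. For $j=j(\mathbf v)\le\theta(h-d)$, this has probability at most $\binom{h-d}{j}^{-1}\le\theta^j$. The conditional probability of a light solution is thus at most $Z-1$, where

$$Z=\sum_{\mathbf v\in\mathcal C}\theta^{j(\mathbf v)}.$$

For $\mathcal S$ disjoint from $\mathcal E$, let $Q(\mathcal S)=|\mathcal C(\mathcal E\cup\mathcal S)|$. Use the subscript $z$ when $\mathcal S$ contains each position outside $\mathcal E$ independently with probability $z$. Then $Z=\mathbb E_\theta Q$. With $p_{\mathcal E}=\Pr_{q\theta}\{Q>1\}$, Lemma 3 in the Appendix gives

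$$1-p_{\mathcal E}\le\mathbb E_{q\theta}[1/Q]\le1/Z.$$

It follows that $\min\{1,Z-1\}\le2p_{\mathcal E}$. Given its size, $\mathcal E\cup\mathcal S$ is a uniform set. Averaging over $\mathcal E$, a light solution exists with probability at most

$$2\,\mathsf P_{\mathsf E}(n)+2\Pr\nolimits_{q\theta}\{|\mathcal S|>r\}.$$

The last term is exponentially small, since $\mathbb E_{q\theta}|\mathcal S|\le\varepsilon h/4$.

*Heavy solutions.* For an $r$-set $\mathcal J$ disjoint from $\mathcal I$, let $B_{\mathcal J}$ be the event that, for some solution $\mathbf v$, the word $\mathbf v^\sigma$ differs from every constant word in at least $\theta r/2$ positions of $\mathcal J$.

Draw $\mathcal J$ uniformly and independently of $\sigma$. If a heavy solution exists, Hoeffding's inequality for sampling without replacement shows that $B_{\mathcal J}$ occurs with probability at least $1-qe^{-\theta^2r/2}\ge1/2$. Hence a heavy solution exists with probability at most $2\max_{\mathcal J}\Pr\{B_{\mathcal J}\}$.

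Fix $\mathcal J$. Let $\mathcal K'$ be spanned by $\mathcal K$ and all words supported in $\mathcal J$, and let

$$\mathcal D=\{\mathbf v\in\mathcal C:\mathbf v^\sigma\in\mathcal K'\}.$$

Since $\dim\mathcal K'\le n$, Theorem 1 and (8) give

$$\mathbb E\dim\mathcal D\le hf_{\mathcal C}(n/h)+8h^{5/6}.$$

The term $hf_{\mathcal C}(n/h)$ is the mean deficiency when the inner kernel is a coordinate subspace of dimension $n$. That deficiency is zero with probability at least $1/2$, so the lower tail bound of Theorem 1 gives $hf_{\mathcal C}(n/h)\le\sqrt{2h}$. The upper tail bound now shows that $|\mathcal D|\le2^{\theta r/4}$, except with exponentially small probability.

Condition on $\sigma^{-1}$ outside $\mathcal J$. This determines $\mathcal D$, which contains all solutions. Since $\mathcal J$ is disjoint from $\mathcal I$, a word $\mathbf v\in\mathcal D$ is a solution only if its remaining $r$ entries are arranged on $\mathcal J$ as one prescribed sequence. If their values have multiplicities $r_1\ge r_2\ge\cdots$, the number of equally likely sequences is

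$$\prod_{i\ge2}\binom{r_1+\dots+r_i}{r_i}\ge\prod_{i\ge2}2^{r_i}=2^{r-r_1}.$$

Only words with $r-r_1\ge\theta r/2$ can cause $B_{\mathcal J}$. The conditional probability of $B_{\mathcal J}$ is therefore at most $|\mathcal D|\,2^{-\theta r/2}$, so $\Pr\{B_{\mathcal J}\}$ is exponentially small. Adding the light and heavy cases proves the theorem. ∎

The condition on $\mathbf 1$ is necessary, because every permutation fixes that word. The dependence on $\mathsf P_{\mathsf E}$ is also necessary. If $\mathcal C=\mathcal C^+$ and the inner code merely deletes $n$ coordinates, then $\mathsf P_{\mathsf F}=\mathsf P_{\mathsf E}(n)$.

Consider outer codes of rate tending to $R\in(0,1)$ that contain $\mathbf 1$ and achieve the erasure capacity, meaning that $\mathsf P_{\mathsf E}(n)\to0$ whenever $\limsup n/h<1-R$. Apply Theorem 3 with $\varepsilon/3$ and $n=\lfloor h-k-\varepsilon h/2\rfloor$. Uniformly over all inner codes,

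$$\operatorname{rank}\tilde{\mathbf G}\ge k+\varepsilon h\ \text{ and }\ \mathbf 1\tilde{\mathbf G}\ne\mathbf 0\quad\Longrightarrow\quad\mathsf P_{\mathsf F}\to0.$$

No outer code of dimension $k$ succeeds if $\operatorname{rank}\tilde{\mathbf G}<k$. A single deterministic family is therefore asymptotically optimal for all these inner codes at once.

Binary Reed–Muller codes are such a family. They contain $\mathbf 1$, and if their rates tend to $R\in(0,1)$, their ML block error probability vanishes for every erasure probability below $1-R$ [11]. The same holds for their spans over any field of characteristic two, since field extension preserves ranks.

## V. Numerical Results

All values in this section are limits as $h\to\infty$ obtained from the formulas above. The profiles are $1$-Lipschitz, so their pointwise convergence is uniform and allows passage to the limit in (2).

### A. Arbitrary Outer Codes with an Inner Accumulator

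Let the inner encoder output the partial sums $w_1+\dots+w_i$, each received independently with probability $p\in(0,1)$. Apart from a final run of bounded expected length, $\mathcal K$ is a direct sum of about $ph$ single parity-check codes with geometrically distributed lengths.

A parity-check block with $a$ erased positions contributes $a-\mathbb 1\{a>0\}$ to $\dim\mathcal K(\mathcal E)$. Hence, in probability,

$$f_{\mathcal K}(y)\to y-\frac{py}{p+(1-p)y}.$$

For $x\le1-p^2$, the minimum in (2) is attained where $p+(1-p)y=p/\sqrt{1-x}$. For larger $x$ it is attained at $y=1$, and the resulting expression is nonincreasing in $x$. For every sequence of outer codes, Theorem 1 therefore gives

$$\frac Nh-\max_{0\le x\le1-p^2}\Bigl[f_{\mathcal C}(x)-\frac p{1-p}\bigl(1-\sqrt{1-x}\bigr)^2\Bigr]\to0$$

in probability. For example, repeating each input symbol twice gives $f_{\mathcal C}(x)\to x^2/2$. The limit of $N/h$ is then zero exactly when $p\ge2/3$.

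### B. Raptor Codes with the R10 Distribution

Let $k/h\to0.9$ and take the distribution used in [2],

$$\Omega(x)=0.0098x+0.4590x^2+0.2110x^3+0.1134x^4+0.1113x^{10}+0.0799x^{11}+0.0156x^{40}.$$

We first recover the known rank of the LT matrix [7] from Theorem 1. Let $m/h\to\mu$ and $\lambda=\mu\Omega'(1)$. Drawing the neighbors with replacement changes only $O(1)$ columns on average. Given the degrees, the resulting graph joins parity-check codes to repetition codes through a uniform permutation of about $\lambda h$ edges. Normalized by $h$, the two profiles tend to

$$\lambda x-\mu(1-\Omega(1-x))\qquad\text{and}\qquad e^{-\lambda(1-y)}-e^{-\lambda}.$$

Symbols with no edge contribute a further $e^{-\lambda}$. With $z=\lambda(1-y)$, we find that $\dim\mathcal K/h$ tends in probability to

$$\kappa=\max_{0\le x\le1}\ \min_{0\le z\le\lambda}\bigl[xz+e^{-z}-\mu(1-\Omega(1-x))\bigr].$$

For $x\le e^{-\lambda}$ the minimizer is $z=\lambda$, and the value is nondecreasing in $x$. Otherwise the minimizer is $z=-\ln x$. Expanding in $\alpha=1-x$ gives

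$$\kappa\le1-\mu+\max_{0\le\alpha\le1}\Bigl[\mu\Omega(\alpha)-\sum_{j\ge2}\frac{\alpha^j}{j(j-1)}\Bigr].\tag{9}$$

Take $m=\lceil1.001k\rceil$, so that $\mu=0.9009$. The coefficients of $\alpha^2,\dots,\alpha^i$ in the bracket sum to

$$\mu\sum_{j=2}^i\Omega_j-1+\frac1i.$$

This is below $-0.03$ for all $i\ge2$. It suffices to check $i\in\{2,3,4,10,11,40\}$, and the largest value is about $-0.0311$, at $i=11$. Summation by parts bounds the bracket in (9) by

$$0.009\alpha-0.03\alpha^2\le0.000675.$$

Thus $\kappa<0.0998$. Moreover, $\Pr\{\mathbf 1\in\mathcal K\}\le(1-\Omega_1)^m\to0$. Theorem 3 with $n=\lfloor0.0999h\rfloor$ now gives $\mathsf P_{\mathsf F}\to0$ for Reed–Muller outer codes over every fixed finite field of characteristic two.

We compare this with (1). Since $N\ge k+\dim\mathcal K-h$, every outer code satisfies

$$1+(q-1)\mathsf P_{\mathsf U}=\mathbb E q^N\ge q^{k-h}\,\mathbb E|\mathcal K|\ge q^{k-h}\binom hl(q-1)^l\pi_l^m$$

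for each $l$. If $l/h\to\omega$, the entries seen by one column become independent, and

$$\pi_l\to\pi=\frac1q+\frac{q-1}q\,\Omega\Bigl(1-\frac{q\omega}{q-1}\Bigr).$$

Let $H$ be the binary entropy in nats and put $\Gamma=H(\omega)+\omega\ln(q-1)-0.1\ln q$. Then $\mathsf P_{\mathsf U}\to\infty$ whenever $\limsup m/k<\Gamma/(-0.9\ln\pi)$. This gives the following values.

| $q$ | $\omega$ | $\Gamma$ | $-\ln\pi$ | (1) diverges for every outer code up to overhead | Overhead sufficient with Reed–Muller outer codes |
|---|---|---|---|---|---|
| $4$ | $0.3$ | $0.8018$ | $0.8574$ | $3.8\%$ | $0.1\%$ |
| $256$ | $0.4$ | $2.3350$ | $1.4527$ | $78\%$ | $0.1\%$ |

## VI. Conclusions

We have determined, up to $O(h^{5/6})$, the rank deficiency of any two linear codes concatenated through a uniformly random interleaver. It depends only on two erasure profiles, and it gives a lower bound on the failure probability that no refinement of the union bound can pass. Over a fixed field, capacity-achieving outer codes containing the all-one word are asymptotically optimal for every inner code that does not annihilate that word. The best order of the error term in Theorem 1 is left open.

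## Appendix

Lemmas 1 and 2 enter the proof of Theorem 1, and Lemma 3 that of Theorem 3. The first is a standard concentration inequality.

**Lemma 1.** *Let $Z$ be a function of $i$ independent uniform permutations of $h$ elements. Suppose that a transposition in any one of them changes $Z$ by at most $2$. Then $\operatorname{Var}Z\le ih$, and each of $\Pr\{\pm(Z-\mathbb EZ)\ge u\}$ is at most $e^{-u^2/(2ih)}$ for $u\ge0$.*

*Proof.* Reveal the $ih$ entries in order. The completions of two possible values of the next entry are in bijection through a transposition. Hence each increment of the Doob martingale lies, conditionally, in an interval of length $2$. Its variance is at most $1$, and the tail bounds follow from the Azuma–Hoeffding inequality. ∎

**Lemma 2.** *Inequality (4) holds for $0\le x,y<h-t$, $1\le\tau\le x+1$ and $p\in[0,1]$.*

*Proof.* Let $W=W(t,x+1,y+1)$, and regard $\xi=v_{t+1}$ and $\eta=w_{t+1}$ as linear functionals on $W$. Define

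$$a=\Pr\{\xi\ne0\},\qquad b=\Pr\{\eta\ne0\},\qquad\beta=\Pr\{\xi\ne0,\ \eta\ne0\}.$$

Let $\gamma$ be the probability that $\xi$ and $\eta$ are nonzero and proportional, and write $F_{ij}=F(t,x+i,y+j)$. By exchangeability of the free coordinates on each side,

$$F_{01}=F_{11}-a,\qquad F_{10}=F_{11}-b,\qquad F_{00}=F_{11}-a-b+\gamma.$$

In particular $s^+=a$ and $s=a-\gamma$. Therefore

$$\mathbb EF_{IJ}=F_{00}+ps+(a-\gamma)(b-\gamma)+ps\gamma.\tag{10}$$

The space $W(t+1,x,y)$ is the kernel of $\xi-\eta$ in $W$. The difference $\operatorname{rank}(\xi,\eta)-\operatorname{rank}(\xi-\eta)$ is zero if either functional vanishes. Otherwise it equals $1$, except that it is zero when they are proportional and unequal. Hence

$$F(t+1,x,y)=F_{00}+\beta-\gamma'\qquad\text{for some }\gamma'\in[0,\gamma].\tag{11}$$

Now $(a-\gamma)(b-\gamma)-ab\in[-2\gamma,0]$ and $ps\gamma+\gamma'\in[0,2\gamma]$. By (10) and (11), the left side of (4) is at most

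$$|\beta-ab|+2\gamma=|\beta-ab|+2(s^+-s).$$

It remains to bound $|\beta-ab|$. Let $\mathcal F$ record both shuffles except for the order of the free coordinates of $W$. Let $S_1$ and $S_2$ be the fractions of free coordinates, on the two sides, that are not identically zero on $W$. Given $\mathcal F$, the functionals $\xi$ and $\eta$ are independent uniform choices among the free coordinates of their sides. Thus $a=\mathbb ES_1$, $b=\mathbb ES_2$ and $\beta=\mathbb E[S_1S_2]$. Since $0\le S_2\le1$ and $S_1-a$ has mean zero,

$$|\beta-ab|=|\mathbb E[(S_1-a)S_2]|\le\mathbb E(a-S_1)_+.$$

Let $Z=\dim W-\dim W(t,x+1-\tau,y+1)$. This is the rank on $W$ of $\tau$ randomly chosen free coordinates of $\mathbf v$, so $\mathbb E[Z\mid\mathcal F]\le\tau S_1$. Monotonicity of $s$ gives $\mathbb EZ\ge\tau s^-$. Consequently,

$$a-S_1\le s^+-s^-+\frac{\mathbb EZ-\mathbb E[Z\mid\mathcal F]}\tau.$$

A transposition in either shuffle replaces at most two defining equations of any interpolating system. By Lemma 1, each of the two dimensions in $Z$ has standard deviation at most $\sqrt{2h}$. Jensen's inequality then gives

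$$\mathbb E\bigl(\mathbb EZ-\mathbb E[Z\mid\mathcal F]\bigr)_+\le\tfrac12\mathbb E|Z-\mathbb EZ|\le\sqrt{2h}.$$

Hence $|\beta-ab|\le s^+-s^-+\sqrt{2h}/\tau$, which proves (4). ∎

**Lemma 3.** *Let $Q$ be a positive function on the subsets of a finite set, with $Q(\mathcal S)\le Q(\mathcal S\cup\{i\})\le qQ(\mathcal S)$ for all $\mathcal S$ and $i$. For $0\le\theta\le1/q$,*

$$\mathbb E_\theta[Q]\cdot\mathbb E_{q\theta}[1/Q]\le1.$$

*Proof.* For a ground set $\{i\}$, let $z=Q(\{i\})/Q(\emptyset)\in[1,q]$. The product is

$$\bigl(1+\theta(z-1)\bigr)\Bigl(1-\frac{q\theta(z-1)}z\Bigr)\le1-\theta^2(z-1)^2\le1.$$

In general, let $Q_0$ and $Q_1$ be the means of $Q$ under $\mathbb E_\theta$, given that the last element is absent or present. Then $Q_0\le Q_1\le qQ_0$. By induction, the corresponding conditional means of $1/Q$ under $\mathbb E_{q\theta}$ are at most $1/Q_0$ and $1/Q_1$. The one-element case completes the proof. ∎

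Lemma 3 is closely related to the comparison inequalities for the random-cluster model [12]. Bounding a weight enumerator through erasure decoding performance is an idea of [13].
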